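# A short proof of the asymptotic normality of $L^p$-quantile-based tail index, extreme quantile and expectile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of observations exceeding an intermediate empirical $L^p$-quantile yields an estimator of the tail index of a heavy-tailed distribution. Stupfler and Usseglio-Carleve obtained its Gaussian limit from a joint limit theorem for empirical quantiles and $L^p$-quantiles and a second-order expansion of population $L^p$-quantiles. We give a proof that needs neither. An exact identity expresses the distribution function of the number of exceedances through the estimating equation at a single order statistic, and one univariate central limit theorem concludes. The assumptions are unchanged: independent data from a continuous distribution with a second-order regularly varying right tail, a regularly varying or rapidly decaying left tail, $p-1$ smaller than half the reciprocal of each tail index, and three bias conditions. The proof corrects two constants of the asymptotic bias in certain infinite-mean cases. Under the original additional assumptions, we also recover the limit theorems for the bias-reduced estimators of the tail index, of extreme quantiles and of extreme expectiles.

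**Keywords.** Asymptotic normality, expectiles, extrapolation, heavy tails, $L^p$-quantiles, order statistics.

## 1 Introduction

Risk assessment in insurance and finance often concerns losses larger than any in the available sample. For heavy-tailed data, the standard approach estimates the tail index, for instance as in Hill (1975), and uses it to extrapolate an intermediate quantile (Weissman, 1978). The same can be done for the expectiles of Newey and Powell (1987); see Daouia et al. (2018). Quantiles and expectiles are the cases $p=1$ and $p=2$ of the $L^p$-quantiles of Chen (1996), whose tail behavior was studied by Daouia et al. (2019).

The probability of exceeding a high $L^p$-quantile of level $\alpha$ is asymptotically proportional to $1-\alpha$, with a constant that determines the tail index. Counting the exceedances of an empirical $L^p$-quantile therefore gives a tail index estimator. It was introduced for $p=2$, in a conditional setting, by Girard et al. (2022), and for general $p>1$ by Stupfler and Usseglio-Carleve (2023), hereafter SU. Theorem 1 of SU establishes its asymptotic normality. Their Corollary 1 and Theorem 2 deduce that of a bias-reduced version and of the associated extreme quantile and expectile estimators.

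The proof in SU is the only one we know for general $p$. It starts with a bivariate central limit theorem for tail sums, whose covariance involves the incomplete Beta function. A local expansion of the population $L^p$-survival function turns this into a joint limit theorem for an empirical quantile and an empirical $L^p$-quantile. The bias then comes from a second-order expansion of population $L^p$-quantiles, taken from Daouia et al. (2019) and amended.

The contribution of this paper is a proof of these three results, under the assumptions of SU, that removes all of these steps. At most $j$ observations exceed the empirical $L^p$-quantile exactly when its estimating function is nonnegative at the $(j+1)$th largest observation. At that point the estimating function is a sum of $j$ conditionally independent terms, minus a sum with negligible fluctuations. Lyapunov's theorem handles the first sum and Chebyshev's inequality the second. The proof of Theorem 1 involves no population $L^p$-quantile and no preliminary result on the empirical one. Apart from classical probability, we only quote textbook facts on regular variation, which are stated in Appendix A.

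One qualification is needed. When the right tail index exceeds 1, or the left tail index lies strictly between 1 and 2, a bias constant printed in Theorem 1 of SU is incorrect. We prove the theorem with the correct constants, and Remark 1 gives the comparison. The variance and the other two results are unaffected. All references to SU are to its preprint version.

The ingredients have precedents. SU already convert the number of exceedances into a comparison with an order statistic. Inverting a monotone estimating equation goes back at least to Huber (1964), and SU do so at deterministic points. The position of the sample mean among the order statistics was studied by David (1962), and sample expectiles are located among them for computational purposes in Daouia et al. (2024). Our upper sum is a residual statistic in the sense of Segers (2001), see also Stupfler (2019), so Lemma A.1 is not new in substance. Moment expansions related to (A.1) and Lemma A.2 appear in Daouia et al. (2019). The simplification comes from performing the inversion at the order statistic itself.

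Section 2 sets out the model. Section 3 gives the identity and the limit theorems. Appendix A contains three lemmas and Appendix B the proofs of the main results.

## 2 Setting, notation and model

Let $Y_1,\dots,Y_n$ be independent copies of a random variable $Y$ with continuous distribution function $F$, and let $\overline F=1-F$. The order statistics are $Y_{1,n}\le\dots\le Y_{n,n}$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and use $\vee$ and $\wedge$ for maximum and minimum. The Beta and digamma functions are $B$ and $\Psi$.

Fix $p>1$ and put $r=p-1$. The empirical $L^p$-quantile $\widehat q_\alpha(p)$ of level $\alpha\in(0,1)$ is the unique zero of the continuous, strictly decreasing function

$$y\mapsto \alpha\sum_{i=1}^n (Y_i-y)_+^r-(1-\alpha)\sum_{i=1}^n (y-Y_i)_+^r. \tag{2.1}$$

This is equivalent to definition (2.2) of SU. The ordinary quantile is $q_\alpha(1)=\inf\{y:F(y)\ge\alpha\}$. When $\mathbb E|Y|<\infty$, the expectile $q_\alpha(2)$ is the solution $y$ of $\mathbb E(Y-y)_+=(1-\alpha)\mathbb E|Y-y|$.

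We make one assumption on each tail.

$\mathcal C_2(\gamma,\rho,A)$: There are $\gamma>0$, $\rho\le0$ and a function $A$ of constant sign tending to 0 at infinity such that, for every $x>0$,

$$\lim_{u\to\infty}\frac{1}{A(1/\overline F(u))}\left(\frac{\overline F(ux)}{\overline F(u)}-x^{-1/\gamma}\right)=h(x):=x^{-1/\gamma}\,\frac{x^{\rho/\gamma}-1}{\gamma\rho}.$$

Expressions of this kind are extended to $\rho=0$ by continuity.

$\mathcal L(\gamma_\ell)$: Either $y\mapsto F(-y)$ is regularly varying at infinity with index $-1/\gamma_\ell<0$, or $y^aF(-y)\to0$ for every $a>0$, in which case $\gamma_\ell=0$.

For $0<\gamma<1/r$, define

$$g_p(\gamma)=\frac{\gamma}{B(p,\gamma^{-1}-r)}=\frac{\Gamma(\gamma^{-1})}{\Gamma(p)\Gamma(\gamma^{-1}-r)},\qquad K(p,\gamma,\rho)=g_p(\gamma)^{-\rho}\,r\int_1^\infty (x-1)^{r-1}h(x)\,dx.$$

The formula $r\int_1^\infty(x-1)^{r-1}x^{-a}dx=aB(r+1,a-r)$, valid for $a>r$, shows that $K$ is the constant (3.3) of SU. Since $\Psi$ is increasing and $\Psi(\gamma^{-1}+1)=\Psi(\gamma^{-1})+\gamma$,

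$$D_p(\gamma):=\frac{\gamma g_p'(\gamma)}{g_p(\gamma)}=1+\frac{\Psi(\gamma^{-1}-r)-\Psi(\gamma^{-1}+1)}{\gamma}<0. \tag{2.2}$$

Thus $g_p$ is a smooth decreasing bijection from $(0,1/r)$ onto $(0,\infty)$.

Throughout, $(\alpha_n)$ is an intermediate sequence, meaning that $\alpha_n\to1$ and $k:=n(1-\alpha_n)\to\infty$. We abbreviate

$$g=g_p(\gamma),\qquad q_n=q_{\alpha_n}(1),\qquad \widehat q_n=\widehat q_{\alpha_n}(p),\qquad N_n=\#\{i:Y_i>\widehat q_n\}.$$

The tail index estimator of SU is $\widehat\gamma^{(p)}_{\alpha_n}=g_p^{-1}(N_n/k)$. Statistics need only be defined on events whose probability tends to 1.

## 3 Main results

### 3.1 An exact identity for the number of exceedances

For $y>0$, let

$$S_n(y)=\sum_{i=1}^n\left(\frac{Y_i}{y}-1\right)_+^r,\qquad L_n(y)=\frac1{n\alpha_n}\sum_{i=1}^n\left(1-\frac{Y_i}{y}\right)_+^r.$$

At level $\alpha_n$, the function (2.1) equals $\alpha_ny^r\,[S_n(y)-kL_n(y)]$. It is nonnegative if and only if $y\le\widehat q_n$. Hence, for every integer $0\le j<n$ such that $Y_{n-j,n}>0$,

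$$N_n\le j\iff Y_{n-j,n}\le\widehat q_n\iff S_n(Y_{n-j,n})\ge kL_n(Y_{n-j,n}). \tag{3.1}$$

The last inequality does not contain $\widehat q_n$, and its left-hand side involves a deterministic number of top observations.

### 3.2 Asymptotic normality of the tail index estimators

Put $w(\xi)=(\xi-1)_+\wedge1$.

**Theorem 1.** *Let $\mathcal C_2(\gamma,\rho,A)$ and $\mathcal L(\gamma_\ell)$ hold, and let $1<p<1+1/[2(\gamma\vee\gamma_\ell)]$. Suppose that the following limits exist and are finite:*

*i)* $\ \lambda_1=\lim\sqrt k\,A(n/k)$,

*ii)* $\ \lambda_2=\lim\sqrt k\left(q_n^{-1}\,\mathbb E[Y\mathbb 1_{\{0<Y<q_n\}}]\vee(1-\alpha_n)\right)$,

*iii)* $\ \lambda_3=\lim\sqrt k\left(q_n^{-1}\,\mathbb E[-Y\mathbb 1_{\{0<-Y<q_n\}}]\vee F(-q_n)\right)$.

*Then*

$$\sqrt k\left(\widehat\gamma^{(p)}_{\alpha_n}-\gamma\right)\xrightarrow{d}\mathcal N\left(-\frac{\gamma}{D_p(\gamma)}\left[\lambda_1b^{(1)}_p+\lambda_2b^{(2)}_p+\lambda_3b^{(3)}_p\right],\ v_p(\gamma)\right),$$

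*where*

$$v_p(\gamma)=\frac{\gamma B(p,\gamma^{-1}-p+1)}{D_p(\gamma)^2}\left[\gamma\,\frac{B(2p-1,\gamma^{-1}-2p+2)}{B(p,\gamma^{-1}-p+1)^2}-1\right]$$

*and*

$$\begin{aligned}
b^{(1)}_p&=g\,K(p,\gamma,\rho),\\
b^{(2)}_p&=r g^{\gamma}\,\mathbb 1_{\{\gamma\le1\}}+w(\gamma)\left[r g\,B(r,1-\gamma^{-1})-1\right]\mathbb 1_{\{\gamma>1\}},\\
b^{(3)}_p&=-r g^{\gamma}\,\mathbb 1_{\{\gamma_\ell\le1\}}-w(\gamma_\ell)\,r g^{\gamma/\gamma_\ell}B(\gamma_\ell^{-1}-r,1-\gamma_\ell^{-1})\,\mathbb 1_{\{\gamma_\ell>1\}}.
\end{aligned}$$

**Remark 1.** The hypotheses, the variance and $b_p^{(1)}$ are those of SU. So is $b_p^{(2)}$ when $\gamma\le1$, and so is $b_p^{(3)}$ when $\gamma_\ell\notin(1,2)$. There are two differences in the remaining cases.

First, the factors $w$ are missing in SU. They arise because, for a tail index in $(1,2)$, the maximum in ii) or iii) is eventually attained by its first argument.

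Second, for $\gamma>1$, SU have $-(1-g)$ where we have $-1$. As a check, let $p\downarrow1$, so that $g\to1$ and $rB(r,1-\gamma^{-1})\to1$. Our $b_p^{(2)}$ tends to 0, in line with the fact that an ordinary empirical quantile has $k+O(1)$ exceedances. The printed constant tends to 1.

The difference is not vacuous. Take $F(y)=\exp(-y^{-1/2})$ for $y>0$, with $1<p<5/4$ and $1-\alpha_n=n^{-1/3}$. Then $\gamma=2$, $A(t)=1/t$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,1,0)$. The two asymptotic means differ by $2g/|D_p(2)|>0$, so the printed formula fails in this example.

The bias-reduced estimator uses preliminary estimators $\overline\gamma$, $\overline\rho$ and $\overline b$ in the model $A(t)=b\gamma t^\rho$. With

$$m_n=\frac1n\sum_{i=1}^n\left|\frac{Y_i}{\widehat q_n}-1\right|^r,\qquad \Delta_n=\overline b\,\overline\gamma\left(\frac{N_n}{n}\right)^{-\overline\rho}K(p,\overline\gamma,\overline\rho)\,g_p(\overline\gamma)^{1+\overline\rho},\qquad R_n=\frac{m_n}{1+\Delta_n},$$

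it is $\widetilde\gamma=\widetilde\gamma^{(p)}_{\alpha_n}=g_p^{-1}\big(N_n/(kR_n)\big)$.

**Corollary 1.** *In the setting of Theorem 1, suppose that $A(t)=b\gamma t^\rho$, that $\overline\gamma$, $\overline\rho$ and $\overline b$ are consistent, and that $(\overline\rho-\rho)\log n=o_{\mathbb P}(1)$. Then $\sqrt k(\widetilde\gamma-\gamma)\xrightarrow{d}\mathcal N(0,v_p(\gamma))$.*

### 3.3 Extreme quantile and expectile estimators

Let $\alpha_n'$ be the target level and $d_n=(1-\alpha_n)/(1-\alpha_n')$. Define

$$\overline A(\beta)=\overline b\,\widetilde\gamma\,(1-\beta)^{-\overline\rho},\qquad \Theta(s,\beta,R)=R^{\widetilde\gamma}\left(1+\frac{[g_s(\widetilde\gamma)R]^{-\overline\rho}-1}{\overline\rho}\,\overline A(\beta)\right)^{-1}.$$

The composite estimators of SU can then be written

$$\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(1)=d_n^{\widetilde\gamma}\,\widehat q_n\,g_p(\widetilde\gamma)^{\widetilde\gamma}\,\Theta(p,\alpha_n,R_n)\left(1+\frac{d_n^{\overline\rho}-1}{\overline\rho}\,\overline A(\alpha_n)\right),$$

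$$\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(2)=\frac{\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(1)}{g_2(\widetilde\gamma)^{\widetilde\gamma}\,\Theta(2,\alpha_n',R_n')},$$

where

$$R_n'=\frac{n^{-1}\sum_{i=1}^n|Y_i/e_n^\star-1|}{1+\overline b\,\overline\gamma\,(1-\alpha_n')^{-\overline\rho}K(2,\overline\gamma,\overline\rho)\,g_2(\overline\gamma)},\qquad e_n^\star=d_n^{\overline\gamma}\,\widehat q_{\alpha_n}(2).$$

In these formulas, any consistent estimator of $\gamma$, including $\widetilde\gamma$, may serve as $\overline\gamma$ in $R_n$, $R_n'$ and $e_n^\star$.

**Theorem 2.** *In the setting of Corollary 1, suppose that $\rho<0$, $d_n\to\infty$ and $\sqrt k/\log d_n\to\infty$. Then*

$$\frac{\sqrt k}{\log d_n}\left(\frac{\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(s)}{q_{\alpha_n'}(s)}-1\right)\xrightarrow{d}\mathcal N(0,v_p(\gamma))$$

*holds (i) for $s=1$, and (ii) for $s=2$ provided that $\gamma<1$ and $\mathbb E[Y_-]<\infty$.*

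## Appendix A Preliminary results

The assumptions of Theorem 1 are in force. We write $x_n\approx y_n$ when $x_n/y_n=1+O_{\mathbb P}(k^{-1/2})$. We use three facts from de Haan and Ferreira (2006).

**(F1) Second-order inequalities** (Theorems 2.3.3 and 2.3.9). The function $|A|$ is regularly varying with index $\rho$. Let $U(t)=q_{1-1/t}(1)$. There are functions $a_0(t)\sim A(1/\overline F(t))$ and $A_0(t)\sim A(t)$ such that, for each $\delta>0$ and all sufficiently large $t$ and $tx$,

$$\left|\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma}}{a_0(t)}-h(x)\right|\le\delta x^{(\rho-1)/\gamma}(x^\delta\vee x^{-\delta}),$$

$$\left|\frac{x^{-\gamma}U(tx)/U(t)-1}{A_0(t)}-\frac{x^\rho-1}{\rho}\right|\le\delta x^{\rho}(x^\delta\vee x^{-\delta}).$$

**(F2) Karamata's theorem and Potter's bound** (Theorem B.1.5 and Proposition B.1.9). Let $G$ be a survival function, regularly varying with index $-1/\xi$, where $\xi\ge1$. Then $I(u)=\int_0^1G(tu)\,dt$ is regularly varying with the same index, and $G(u)/I(u)\to1-1/\xi$. For each $\delta>0$ there is $C$ such that $G(tu)/G(u)\le Ct^{-1/\xi}(t^\delta\vee t^{-\delta})$ for all $t>0$ and large $u$. (The usual requirement that $tu$ be large can be dropped because $G\le1$.)

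**(F3) Conditioning** (Lemma 3.4.1). Given $Y_{n-j,n}=u$, the $j$ largest observations are distributed as the order statistics of $j$ independent copies of $Y$ conditioned on $Y>u$.

These facts have three direct consequences. Integrating the first inequality of (F1) gives, for $0<s<1/\gamma$ and $u\to\infty$,

$$\begin{aligned}T_s(u)&:=\mathbb E\left[(Y/u-1)^s\mid Y>u\right]=s\int_1^\infty(x-1)^{s-1}\frac{\overline F(ux)}{\overline F(u)}\,dx\\&=\frac1{g_{s+1}(\gamma)}+A(1/\overline F(u))\left[g_{s+1}(\gamma)^{\rho}K(s+1,\gamma,\rho)+o(1)\right].\end{aligned}\tag{A.1}$$

Next, if $\overline F(y)=1/(tx)$, then $U(tx)\le y\le U(tx')$ for all $x'>x$. Taking $t=n/k$ in the second inequality of (F1) and using i), we get

$$\overline F(y)=\frac{1-\alpha_n}{x}\quad\Longrightarrow\quad y=x^\gamma q_n\left(1+O(k^{-1/2})\right). \tag{A.2}$$

This is uniform for $x$ in compact subsets of $(0,\infty)$, and also for $x\ge1$ if $\rho<0$.

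Finally, $\overline F(Y_{n-j,n})$ has the Beta$(j+1,n-j)$ distribution, with mean $(j+1)/(n+1)$ and variance at most $(j+1)/n^2$. If $j/k$ has a finite positive limit, Chebyshev's inequality and (A.2) give

$$\overline F(Y_{n-j,n})\approx j/n\qquad\text{and}\qquad Y_{n-j,n}\approx(j/k)^{-\gamma}q_n. \tag{A.3}$$

The first lemma treats the left-hand side of the last inequality in (3.1).

**Lemma A.1.** *Let $j=j_n$ be integers with $j/k\to g$, and let $\sigma^2=1/g_{2p-1}(\gamma)-1/g^2$. Then*

$$\frac{S_n(Y_{n-j,n})-j/g}{\sqrt k}\xrightarrow{d}Z\sim\mathcal N\left(\lambda_1b_p^{(1)},\,g\sigma^2\right).$$

*Proof.* By (F3), given $Y_{n-j,n}=u>0$, the variable $S_n(Y_{n-j,n})$ is distributed as a sum of $j$ independent copies of $(Y/u-1)^r$ conditioned on $Y>u$. These have mean $T_r(u)$. Since $2r<1/\gamma$, (A.1) shows that, as $u\to\infty$, their variance tends to $\sigma^2$ and a moment of order greater than 2 stays bounded. Also $\sigma^2>0$, being the variance of $(P-1)^r$ for a Pareto variable $P$.

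Lyapunov's theorem therefore applies along every sequence $u_n\to\infty$, hence uniformly in $u\ge\sqrt{q_n}$. By (A.3), $Y_{n-j,n}\ge\sqrt{q_n}$ with probability tending to 1, so that unconditionally

$$\frac{S_n(Y_{n-j,n})-jT_r(Y_{n-j,n})}{\sqrt k}\xrightarrow{d}\mathcal N(0,g\sigma^2).$$

By (A.3), i) and the regular variation of $|A|$, we have $\sqrt kA(1/\overline F(Y_{n-j,n}))\to\lambda_1g^{-\rho}$ in probability. Then (A.1) gives $j\,[T_r(Y_{n-j,n})-1/g]/\sqrt k\to\lambda_1gK(p,\gamma,\rho)$ in probability. ∎

For the right-hand side, define on $[0,\infty)$ the nonnegative, nondecreasing functions

$$\phi_+(t)=1-(1-t)_+^r,\qquad\phi_-(t)=(1+t)^r-1.$$

Then, for $y>0$,

$$\alpha_n\left(L_n(y)-1\right)=(1-\alpha_n)-\frac1n\sum_{i=1}^n\phi_+\!\left(\frac{(Y_i)_+}{y}\right)+\frac1n\sum_{i=1}^n\phi_-\!\left(\frac{(Y_i)_-}{y}\right). \tag{A.4}$$

We treat both sums at once. Let $(X,\phi,\xi,\lambda)$ be either $(Y_+,\phi_+,\gamma,\lambda_2)$ or $(Y_-,\phi_-,\gamma_\ell,\lambda_3)$, and put

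$$G(u)=\mathbb P(X>u),\qquad M(u)=u^{-1}\mathbb E[X\mathbb 1_{\{X<u\}}]\vee G(u).$$

Conditions ii) and iii) say that $\sqrt kM(q_n)\to\lambda$.

**Lemma A.2.** *For each $c>0$, as $u\to\infty$,*

$$G(u)=(w(\xi)+o(1))M(u),\qquad\mathbb E\,\phi\!\left(\frac{X}{cu}\right)=(C_\phi+o(1))\,c^{-1/(\xi\vee1)}M(u),$$

*where $C_\phi=r$ if $\xi\le1$, and $C_\phi=w(\xi)\int_0^\infty\phi'(t)t^{-1/\xi}dt$ if $\xi>1$.*

*Proof.* Suppose first that $\xi<1$. Then $\mathbb E[X^{r\vee1}]<\infty$, so $uG(u)\to0$ and $uM(u)\to\mathbb E X$. Since $\phi'(0)=r$ and $\phi(t)\le C(t+t^{r\vee1})$, dominated convergence gives $u\,\mathbb E\phi(X/(cu))\to r\,\mathbb EX/c$. Both claims follow; they are trivial if $X=0$ almost surely.

Suppose now that $\xi\ge1$. We have $M=(I-G)\vee G$, with $I$ as in (F2). Hence $M\sim I$ and $G=o(M)$ if $\xi=1$, while $G\sim w(\xi)M$ if $\xi>1$. This proves the first claim. It also shows that $M$ is regularly varying with index $-1/\xi$, so we may take $c=1$.

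The function $\psi(t)=\phi'(t)-r\mathbb 1_{\{t<1\}}$ is locally integrable, is $O(t)$ at 0, and is $O(t^{r-1})$ at infinity, where $r<1/\xi$. By Potter's bound and dominated convergence,

$$\mathbb E\phi(X/u)=\int_0^\infty\phi'(t)G(tu)\,dt=rI(u)+G(u)\left(\int_0^\infty\psi(t)t^{-1/\xi}dt+o(1)\right).$$

For $\xi=1$ this is equivalent to $rM(u)$. For $\xi>1$, substitute $I(u)\sim G(u)\int_0^1t^{-1/\xi}dt$ and $G\sim w(\xi)M$. ∎

**Lemma A.3.** *If $u_n$ are random variables with $u_n/q_n\to g^{-\gamma}$ in probability, then*

$$\sqrt k\left(L_n(u_n)-1\right)\xrightarrow{\mathbb P}\mu:=-\lambda_2b_p^{(2)}-\lambda_3b_p^{(3)}.$$

*Proof.* For $c>0$, let $V_n(c)=\sqrt k\,n^{-1}\sum_{i=1}^n\phi(X_i/(cq_n))$, where $X_i$ is the copy of $X$ built from $Y_i$. By Lemma A.2,

$$\mathbb EV_n(c)\to V(c):=\lambda C_\phi\,c^{-1/(\xi\vee1)}.$$

Once $cq_n\ge1$, the variance of $V_n(c)$ is at most $(1-\alpha_n)\mathbb E[\phi(X)^2]$. This tends to 0, because $\phi_+\le1$ and $2r\gamma_\ell<1$. Thus $V_n(c)\to V(c)$ in probability.

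Since $V_n$ is nonincreasing, $V_n(u_n/q_n)$ lies between $V_n(g^{-\gamma}+\varepsilon)$ and $V_n(g^{-\gamma}-\varepsilon)$ with probability tending to 1, for every small $\varepsilon>0$. Continuity of $V$ gives $V_n(u_n/q_n)\to V(g^{-\gamma})$ in probability.

Lemma A.2 also gives $\sqrt k(1-\alpha_n)=\sqrt k\,\overline F(q_n)\to w(\gamma)\lambda_2$. By (A.4), the required limit is

$$\lambda_2\left[w(\gamma)-C_{\phi_+}g^{\gamma\wedge1}\right]+\lambda_3\,C_{\phi_-}g^{\gamma/(\gamma_\ell\vee1)}.$$

This equals $\mu$, because for $1<\xi<1/r$,

$$\int_0^\infty\phi_+'(t)t^{-1/\xi}dt=rB(r,1-\xi^{-1}),\qquad\int_0^\infty\phi_-'(t)t^{-1/\xi}dt=rB(\xi^{-1}-r,1-\xi^{-1}).\qquad∎$$

## Appendix B Proofs of main results

### B.1 Proof of Theorem 1

Fix $z\in\mathbb R$ and let $j=\lfloor kg+z\sqrt k\rfloor$. Then $(j/g-k)/\sqrt k\to z/g$, and $Y_{n-j,n}/q_n\to g^{-\gamma}$ in probability by (A.3). Lemmas A.1 and A.3 give

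$$\frac{S_n(Y_{n-j,n})-kL_n(Y_{n-j,n})}{\sqrt k}\xrightarrow{d}Z+\frac zg-\mu.$$

The limit has a continuous distribution, so (3.1) yields

$$\mathbb P\left(\sqrt k\,(N_n/k-g)\le z\right)=\mathbb P(N_n\le j)\longrightarrow\mathbb P\left(Z+z/g-\mu\ge0\right).$$

In other words,

$$\sqrt k\,(N_n/k-g)\xrightarrow{d}g\,(\mu-Z). \tag{B.1}$$

By (2.2) and the delta method, $\sqrt k(\widehat\gamma^{(p)}_{\alpha_n}-\gamma)$ converges in distribution to $\gamma(\mu-Z)/D_p(\gamma)$. This Gaussian variable has the stated mean, and its variance is $\gamma^2g\sigma^2/D_p(\gamma)^2=v_p(\gamma)$. ∎

### B.2 Proof of Corollary 1

Let $j_\pm=\lfloor kg\pm z\sqrt k\rfloor$. By (B.1), the event $\{j_-<N_n\le j_+\}$ has limiting probability arbitrarily close to 1 when $z$ is large. On this event, $Y_{n-j_+,n}\le\widehat q_n<Y_{n-j_-,n}$. Applying (A.3) to both bounds gives

$$\widehat q_n\approx g^{-\gamma}q_n. \tag{B.2}$$

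Since $S_n(\widehat q_n)=kL_n(\widehat q_n)$, we have $m_n=n^{-1}S_n(\widehat q_n)+\alpha_nL_n(\widehat q_n)=L_n(\widehat q_n)$. Lemma A.3 therefore gives $\sqrt k(m_n-1)\to\mu$ in probability.

The assumption on $\overline\rho$ implies $(N_n/n)^{\rho-\overline\rho}\to1$ in probability. Moreover $K$ is continuous, and

$$\sqrt k\,b\gamma(N_n/n)^{-\rho}=\sqrt kA(n/k)\,(N_n/k)^{-\rho}\xrightarrow{\mathbb P}\lambda_1g^{-\rho}.$$

Hence $\sqrt k\Delta_n\to\lambda_1b_p^{(1)}=\mathbb EZ$ in probability, and

$$\sqrt k\,(R_n-1)\xrightarrow{\mathbb P}\mu-\mathbb EZ. \tag{B.3}$$

Together with (B.1), this shows that $\sqrt k\,(N_n/(kR_n)-g)\xrightarrow{d}-g(Z-\mathbb EZ)$. The delta method concludes as in B.1. ∎

### B.3 Proof of Theorem 2

It suffices to show that

$$\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(s)\big/q_{\alpha_n'}(s)\approx d_n^{\widetilde\gamma-\gamma}. \tag{B.4}$$

Indeed, the logarithm of the ratio is then $(\widetilde\gamma-\gamma)\log d_n+O_{\mathbb P}(k^{-1/2})$. The result follows from Corollary 1 and the delta method, because $\log d_n\to\infty$ and $\sqrt k/\log d_n\to\infty$.

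(i) As in B.2, $\overline A(\alpha_n)=O_{\mathbb P}(k^{-1/2})$. With probability tending to 1 we have $\overline\rho<\rho/2<0$, so that $0<d_n^{\overline\rho}\le1$ and $(1-\alpha_n')^{-\overline\rho}\le(1-\alpha_n)^{-\overline\rho}$. Also $R_n\approx1$ by (B.3), whose proof only needs $\overline\gamma$ to be consistent. The last two factors in the definition of the quantile estimator are therefore $\approx1$.

Corollary 1 gives $g_p(\widetilde\gamma)^{\widetilde\gamma}\approx g^\gamma$. By (B.2), it follows that $\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(1)\approx d_n^{\widetilde\gamma}q_n$. Since $q_{\alpha_n'}(1)\approx d_n^\gamma q_n$ by (A.2), we obtain (B.4) for $s=1$.

(ii) Here $\mathbb E|Y|<\infty$. Condition ii) implies $1/q_n=O(k^{-1/2})$, because $\mathbb E[Y\mathbb 1_{\{0<Y<q_n\}}]\to\mathbb E[Y_+]>0$.

Consider first $e_n=q_{\alpha_n'}(2)$. It tends to infinity, since $\mathbb E(Y-y)_+/\mathbb E|Y-y|$ is positive and nonincreasing in $y$. Its defining equation reads

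$$\overline F(e_n)\,T_1(e_n)=(1-\alpha_n')\,\mathbb E|Y/e_n-1|=(1-\alpha_n')\left(1+O(1/e_n)\right).$$

By (A.1), $\overline F(e_n)\sim g_2(\gamma)(1-\alpha_n')=o(1-\alpha_n)$. Thus, eventually, $e_n>q_n$ and $|A(1/\overline F(e_n))|\le|A(n/k)|$. The same equation and (A.1) now give $\overline F(e_n)\approx g_2(\gamma)(1-\alpha_n')$, and (A.2) yields

$$e_n\approx g_2(\gamma)^{-\gamma}d_n^\gamma q_n. \tag{B.5}$$

We next check that $R_n'\approx1$. Its denominator is $\approx1$ by the bounds in (i). Its numerator differs from 1 by at most $n^{-1}\sum_i|Y_i|/|e_n^\star|$, so it is enough to prove $1/e_n^\star=O_{\mathbb P}(1/q_n)$. Let $j=\lceil2k\rceil$ and $y=Y_{n-j,n}/2$. By (A.3), $y/q_n\to2^{-1-\gamma}$ in probability. When $y>0$,

$$\sum_{i=1}^n(Y_i/y-1)_+\ge2k,\qquad\text{whereas}\qquad(1-\alpha_n)\sum_{i=1}^n|Y_i/y-1|=k\,(1+o_{\mathbb P}(1)).$$

So, with probability tending to 1, the function (2.1) with $r=1$ and $\alpha=\alpha_n$ is positive at $y$, and then $e_n^\star\ge\widehat q_{\alpha_n}(2)>y$. This proves $R_n'\approx1$.

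It follows that $\Theta(2,\alpha_n',R_n')\approx1$. By (i) and Corollary 1, $\widetilde q^{\,\star,\mathrm{RB}}_{\alpha_n',p}(2)\approx g_2(\gamma)^{-\gamma}d_n^{\widetilde\gamma}q_n$. Comparing with (B.5) gives (B.4) for $s=2$. ∎
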